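# Odd Cycles and the Choice between Weak and Strict Negations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns finite ground logic programs with default, weak and strict negations, whose semantic equations may have no fixpoint. We ask for which dependency graphs a fixpoint can always be obtained by exchanging some weak and strict negations. This is so exactly when no simple cycle with an odd number of negations passes through a weak or strict negation. No exchange is needed if, in addition, each strongly connected component with an odd cycle applies weak or strict negation internally to at most one atom. The criterion is coNP-complete, even for graphs with one weak and two default negations, where it decides whether every program has a fixpoint as it stands. Whether the exchange can be avoided for all graphs satisfying the criterion is left open.

## 1 Introduction

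For programs with a single negation, the role of odd cycles is well understood. A 3-valued stable model always exists (Przymusinski 1990; Van Gelder, Ross and Schlipf 1991). A 2-valued one exists if the finite dependency graph has no cycle with an odd number of negative edges. This result goes back to the theorem on kernels of Richardson (1953), and was developed for programs by Kunen (1989), Dung (1992) and Fages (1994). Papadimitriou and Yannakakis (1997) showed that no weaker condition on the graph suffices.

Yamasaki (2006) combined three negations in one program. Writing $-1,0,1$ for *false*, *undefined* and *true*, they act as follows.

| value of $A$ | $not\ A$ (default) | $\sim_w A$ (weak) | $\sim_s A$ (strict) |
|---|---|---|---|
| $1$ | $-1$ | $-1$ | $-1$ |
| $0$ | $0$ | $1$ | $-1$ |
| $-1$ | $1$ | $1$ | $1$ |

Weak and strict negations never return $0$, and we call both of them *sharp*. They differ only on an undefined argument. That difference can decide whether Yamasaki's semantic equations have a fixpoint. For example, take the clauses

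(a) $p \leftarrow\ \sim_s q$,

(b) $q \leftarrow p,\ not\ q$.

If $p$ is false, then $q$ is false, and (a) makes $p$ true. If $p$ is true, then $q$ is undefined, and (a) makes $p$ false. So there is no fixpoint. With $\sim_w q$ in (a) there is one, in which $p$ is true and $q$ is undefined. On the other hand, no exchange helps the program $\{p \leftarrow\ \sim_w q;\ q \leftarrow p, \sim_s s\}$ of (Yamasaki 2006, Example 3.3).

This suggests a question. *Which dependency graphs guarantee that weak and strict negations can be chosen so that a fixpoint exists?*

Applying the classical results component by component, in the manner of Lifschitz and Turner (1994), leads to the requirement that no strongly connected component contain both an odd cycle and a sharp negation. We show that much less is needed. Call a simple cycle *harmful* if it is odd and passes through a sharp negation. For finite ground programs we prove the following.

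(i) Every program on a given graph acquires a fixpoint after some exchange if and only if the graph has no harmful cycle (*Theorem* 4.2).

(ii) When there is no harmful cycle, the exchange can be confined to components that contain an odd cycle and sharply negate at least two of their own atoms. If there is no such component, the program itself has a fixpoint (*Corollaries* 3.1 and 4.1).

(iii) The criterion is coNP-complete, even for graphs with one sharp and two default edges (*Theorem* 5.1). The classical criterion can be tested in linear time.

(iv) For a graph on predicate symbols, which may stand for any finite ground program above it, the componentwise requirement is exact and exchanges give nothing more (*Theorem* 5.2).

The difficulty in (i) is that a component may contain odd closed walks through sharp negations although all its simple cycles through them are even. Such a component has no consistent assignment of signs, which is the tool of the classical proofs. We replace that tool by a recursive procedure that revises guesses. Its pattern of recursion is borrowed from the proof of the local lemma by Moser (2009), but its termination rests on parity and not on probability.

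The closest earlier result is that of Papadimitriou and Yannakakis (1997). Costantini (2006) and Trinh, Benhamou, Soliman and Fages (2025) give further analyses of cycles for a single negation. Ruiz and Minker (1997) treat other combinations of negations under forms of stratification. We know of no earlier existence criterion for Yamasaki's equations.

Section 2 fixes the notation. Section 3 shows how changes of value propagate, and gives fixpoints without exchange. Section 4 presents the procedure and the characterization. Section 5 deals with complexity and predicate graphs, and Section 6 states what remains open.

## 2 Programs and Dependency Graphs

### 2.1 Semantic Equations

A *program* $P$ is a finite set of ground clauses $A \leftarrow L_1,\ldots,L_n$. Each $L_i$ has one of the forms $B$, $not\ B$, $\sim_w B$, $\sim_s B$ for an atom $B$. We also allow the constants $-1,0,1$ in bodies. The finite set of atoms is denoted by $B_P$, and is kept fixed when literals are replaced by constants.

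An *interpretation* is a map $x : B_P \to \{-1,0,1\}$. It corresponds to the pair $(T,F)$ of its true and false atoms. A program without negative literals has a least model. For $\theta \in \{0,1\}$, the atoms of value at least $\theta$ in that model are those derivable from the clauses all of whose constants are at least $\theta$.

*Definition 2.1*

Let $P/x$ be obtained from $P$ by replacing each negative literal by its value under $x$. The interpretation $x$ is a *fixpoint* of $P$ if it is the least model of $P/x$.

For programs without constants, this is the notion of (Yamasaki 2006). There, $\Sigma_P(I,J,K)$ is the set of atoms derivable when $not\ B$, $\sim_w B$ and $\sim_s B$ are granted for $B$ in $I$, $J$ and $K$, respectively. *Definition* 2.1 at the levels $\theta=1$ and $\theta=0$ reads
$$T=\Sigma_P(F,\overline T,F),\qquad \overline F=\Sigma_P(\overline T,\overline T,F),$$
and these are the semantic equations.

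The value of a body is the minimum of the values of its members. In a fixpoint, the value of an atom is the maximum of the values of its bodies, or $-1$ if it has no clause.

### 2.2 Graphs and Variants

The *dependency graph* of $P$ has vertex set $B_P$. A literal over $B$ in a clause with head $A$ gives an edge $B\to A$, labelled *positive*, *default* or *sharp* according to the literal. Parallel edges with different labels are allowed.

Positive and default edges are called *plain*. The *sign* of a positive edge is $1$, and that of any other edge is $-1$. The sign of a walk is the product of the signs of its edges, and the walk is *odd* if its sign is $-1$.

Walks may repeat vertices, but **paths and cycles are always simple**. A loop is a cycle, and a path may have length zero. *Component* means strongly connected component.

*Definition 2.2*

A cycle is *harmful* if it is odd and contains a sharp edge. A *variant* of $P$ is obtained by replacing some occurrences of $\sim_w$ by $\sim_s$ and some occurrences of $\sim_s$ by $\sim_w$. It is *uniform* if no atom occurs in it under both $\sim_w$ and $\sim_s$.

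All variants of $P$ have the same dependency graph.

For a component $K$, let $P_K^x$ consist of the clauses with heads in $K$, where each literal over an atom outside $K$ is replaced by its value under $x$. It depends only on the values of $x$ on the components preceding $K$. Its graph is the subgraph induced by $K$. We use the following form of splitting.

*Lemma 2.1*

If the restriction $x|_K$ is a fixpoint of $P_K^x$ for every component $K$, then $x$ is a fixpoint of $P$.

*Proof*

The least model $m$ of $P/x$ can be computed component by component in topological order. If $m$ agrees with $x$ on the components preceding $K$, then $m|_K$ is the least model of $P_K^x/(x|_K)$, which is $x|_K$. By induction, $m=x$. □

### 2.3 Alternating Mapping with Assigned Literals

An *assignment* $\alpha$ gives a value in $\{-1,0,1\}$ to each sharp literal of $P$. Substituting these values leaves a program with default negation only. We recall the alternating construction of its well-founded model (Van Gelder 1993).

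Let $\theta\in\{0,1\}$ and $X\subseteq B_P$. Keep the clauses in which all constants and all assigned values are at least $\theta$, and in which no atom under $not$ belongs to $X$. Delete their negative literals and constants. Let $D^\alpha_\theta(X)$ be the set of atoms derivable from the result. Put
$$T_0=\emptyset,\quad U_0=B_P,\quad T_{n+1}=D_1^\alpha(U_n),\quad U_{n+1}=D_0^\alpha(T_n).$$
Both mappings reverse inclusion, and $D_1^\alpha(X)\subseteq D_0^\alpha(X)$. By induction, $T_n$ increases, $U_n$ decreases, and $T_n\subseteq U_n$. Let $T$ and $U$ be the limits.

*Definition 2.3*

The interpretation $W(\alpha)$ is $1$ on $T$, is $0$ on $U\setminus T$, and is $-1$ outside $U$.

Write $v\sqsubseteq v'$ if $v=0$ or $v=v'$, and extend this order pointwise. We need two standard properties.

**(W1)** $W(\alpha)$ is the least model of the program obtained by evaluating sharp literals by $\alpha$ and default literals by $W(\alpha)$. This restates $T=D_1^\alpha(U)$ and $U=D_0^\alpha(T)$. Hence $W(\alpha)$ is a fixpoint of $P$ whenever $\alpha$ gives each sharp literal its value under $W(\alpha)$.

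**(W2)** If $\alpha\sqsubseteq\alpha'$, then $W(\alpha)\sqsubseteq W(\alpha')$. Indeed, induction gives $T_n\subseteq T_n'$ and $U_n\supseteq U_n'$ for the corresponding sequences.

## 3 Fixpoints without Exchange

The next lemma refines the signed dependencies of Kunen (1989). It says that a change of value travels along a path all of whose atoms change, so that only simple paths matter.

*Lemma 3.1*

Let $x=W(\alpha)$ and $x'=W(\alpha')$, and put $\delta(E)=\operatorname{sgn}(x'(E)-x(E))$ for each atom $E$. If $\delta(A)\ne0$, then there are a sharp literal $L$ in a clause with head $C$, and a path of plain edges from $C$ to $A$, such that:

(a) $\delta(C)=\operatorname{sgn}(\alpha'(L)-\alpha(L))\ne0$;

(b) $\delta(E')=\varepsilon\,\delta(E)$ for each edge $E\to E'$ of the path, where $\varepsilon$ is the sign of the edge.

*Proof*

Call an atom *explained* if such a literal and path exist for it. A walk satisfying (b) contains a path with the same ends satisfying (b), so a walk would serve equally well. Let $Z^+$ and $Z^-$ be the sets of unexplained atoms with $\delta=1$ and $\delta=-1$, and let $Z=Z^+\cup Z^-$. We must show that $Z$ is empty.

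We compare the value of a literal under $(\alpha,x)$ with its value under $(\alpha',x')$, evaluating sharp literals by the assignments. The definition of explained atoms gives:

(∗) Suppose that $A\in Z$, and that a literal in a clause for $A$ changes in the direction $\delta(A)$. Then the literal is $B$ with $B\in Z$ and $\delta(B)=\delta(A)$, or it is $not\ B$ with $B\in Z$ and $\delta(B)=-\delta(A)$.

Let $T_n,U_n$ be the sequences for $\alpha$. We prove by induction that
$$T_n\cap Z^-=\emptyset\quad\text{and}\quad Z^+\subseteq U_n .$$
This is trivial for $n=0$. Assume it for $n$.

(1) Suppose that $T_{n+1}$ meets $Z^-$. Choose $A\in T_{n+1}\cap Z^-$ with a shortest derivation in $D_1^\alpha(U_n)$, and consider the last clause of that derivation. All members of its body have value $1$ under $(\alpha,x)$. Since $x'(A)<1$, one of them decreases, by (W1).

By (∗), this literal is $B$ with $B\in Z^-$, or $not\ B$ with $B\in Z^+$. In the first case $B$ has a shorter derivation than $A$. In the second case $B\in U_n$, so the clause was not available. Both are impossible.

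(2) Every atom of $Z^+$ has $x'$-value at least $0$. It is therefore derivable in $D_0^{\alpha'}(T')$, where $T'$ is the true set of $x'$. Suppose that $Z^+\not\subseteq U_{n+1}$. Choose $A\in Z^+\setminus U_{n+1}$ with a shortest such derivation, and consider its last clause. All members of the body have value at least $0$ under $(\alpha',x')$. Since $A\notin D_0^\alpha(T_n)$, the body contains one of the following:

- a sharp literal with $\alpha$-value $-1$;
- a literal $not\ B$ with $B\in T_n$;
- a literal $B$ with $B\notin U_{n+1}$.

In each case the literal has value $-1$ under $(\alpha,x)$, so it increases. By (∗), the first case cannot occur. The second gives $B\in T_n\cap Z^-$, against the induction hypothesis. The third gives $B\in Z^+\setminus U_{n+1}$ with a shorter derivation. This completes the induction.

Thus no atom of $Z^-$ is true in $x$, and no atom of $Z^+$ is false in $x$. By the meaning of $\delta$, it follows that $x$ is $0$ on $Z$. Interchanging $\alpha$ and $\alpha'$ leaves $Z$ unchanged, so $x'$ is also $0$ on $Z$. As $x$ and $x'$ differ at every atom of $Z$, the set $Z$ is empty. □

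From now on, $S$ denotes the set of atoms occurring in sharp literals.

*Definition 3.1*

A *link* from $B\in S$ to $A\in S$ is a sharp edge $B\to C$ followed by a path of plain edges from $C$ to $A$. The graph is *link-balanced* if there is a map $\sigma:S\to\{-1,1\}$ such that every link from $B$ to $A$ has sign $\sigma(B)\sigma(A)$.

*Theorem 3.1*

A program with a link-balanced graph has a fixpoint.

*Proof*

For $y\in\{-1,0,1\}^S$, let $\alpha_y$ give each sharp literal its value under $y$, and put $\varphi(y)=W(\alpha_y)|_S$. Order $\{-1,0,1\}^S$ by letting $y\le y'$ if $\sigma(B)y(B)\le\sigma(B)y'(B)$ for all $B$.

Suppose that $y\le y'$ and that $\varphi(y)$ and $\varphi(y')$ differ at $A$. *Lemma* 3.1 gives a link from some $B$ to $A$ whose sharp literal changes value. Then $y(B)$ changes, necessarily in the direction $\sigma(B)$. Both sharp negations are order-reversing, so the literal changes in the direction $-\sigma(B)$. Hence $\delta(A)$ is $\sigma(B)$ times the sign of the link, which is $\sigma(A)$.

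So $\varphi$ is a monotonic mapping on a finite lattice, and $\varphi(y)=y$ for some $y$. By (W1), $W(\alpha_y)$ is a fixpoint of the program. □

*Corollary 3.1*

Let $P$ have no harmful cycle. Suppose that, in every component containing an odd cycle, the sharp edges inside the component start from at most one atom. Then $P$ has a fixpoint.

*Proof*

By *Lemma* 2.1 and *Theorem* 3.1, applied in topological order, it suffices that the subgraph induced by each component be link-balanced.

If the component has no odd cycle, then all its closed walks are even. Fix a vertex, and let $\sigma(A)$ be the sign of any walk from that vertex to $A$. Every walk from $B$ to $A$ then has sign $\sigma(B)\sigma(A)$.

Otherwise, all sharp edges inside the component start from the same atom. Each link is then a cycle containing a sharp edge, so it is even, and $\sigma=1$ will do. □

*Example 3.1*

The program $\{p\leftarrow not\ p, not\ r;\ \ r\leftarrow\ \sim_w p\}$ has a single component, containing an odd loop and a sharp edge. *Corollary* 3.1 applies, and $(\{r\},\{p\})$ is a fixpoint.

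*Example 3.2*

Let
$$Q=\{p\leftarrow not\ q,\sim_w a;\quad a\leftarrow\ \sim_w p;\quad q\leftarrow p,\sim_s b;\quad b\leftarrow\ \sim_s q\}.$$
Its only odd cycle is $p\to q\to p$, which is not harmful. The links from $a$ to $p$ and to $q$ have equal signs, while those from $b$ to $p$ and to $q$ have opposite signs. So $Q$ is not link-balanced, and the argument by monotonicity does not apply.

## 4 Exchange Procedure

The procedure guesses a definite value for every atom of $S$, and revises a guess only when the opposite value is derived.

*Definition 4.1*

A *guess* $g$ is a partial map from $S$ to $\{-1,1\}$, regarded as a set of pairs. It assigns $-g(B)$ to the sharp literals over $B$ if $g(B)$ is defined, and $0$ otherwise. We write $W(g)$ for the resulting interpretation.

(i) For $A\in S$ and $\tau\in\{-1,1\}$, a *reason* for $(A,\tau)$ is an inclusion-minimal guess $g$ with $W(g)(A)=\tau$.

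(ii) A *conflict* of a total guess $h$ is a triple $(g,A,\tau)$ such that $g\subseteq h$, $g$ is a reason for $(A,\tau)$, and $h(A)=-\tau$. The finite set of conflicts of $h$ is denoted by $\mathit{Conf}(h)$.

By (W2), $g\subseteq h$ implies $W(g)\sqsubseteq W(h)$. Consequently, $\mathit{Conf}(h)$ is empty if and only if $W(h)(A)\in\{0,h(A)\}$ for all $A\in S$.

The next lemma is the source of harmful cycles. All atoms on its closed walk have definite values in one interpretation, and this is what allows the walk to be shortened to a simple cycle.

*Lemma 4.1*

Let $h$ be a total guess and $m\ge0$. Suppose that atoms $B_0,\ldots,B_m\in S$ and guesses $g_0,\ldots,g_m\subseteq h$ satisfy:

(a) $(B_i,h(B_i))\in g_i$ for every $i$;

(b) $g_i$ is a reason for $(B_{i+1},h(B_{i+1}))$ for every $i<m$;

(c) $g_m$ is a reason for $(B_0,-h(B_0))$.

Then there is a harmful cycle.

*Proof*

Put $x=W(h)$ and $B_{m+1}=B_0$. Then $x(B_i)=h(B_i)$ for $1\le i\le m$, while $x(B_0)=-h(B_0)$. Call an edge $E\to E'$ of sign $\varepsilon$ *coherent* if $x(E')=\varepsilon\,x(E)\ne0$.

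Fix $i$, and let $g_i^-$ be $g_i$ without the pair $(B_i,h(B_i))$. Since $W(g_i^-)\sqsubseteq W(g_i)\sqsubseteq x$, every atom $E$ at which $W(g_i^-)$ and $W(g_i)$ differ passes from $0$ to $x(E)$. By the minimality of $g_i$, the atom $B_{i+1}$ is one of them. The only assigned values that change are those of the sharp literals over $B_i$, which pass from $0$ to $-h(B_i)$.

*Lemma* 3.1 now gives a sharp edge $B_i\to C_i$ with $x(C_i)=-h(B_i)$, and a path of coherent edges from $C_i$ to $B_{i+1}$. For $i\ge1$, the edge $B_i\to C_i$ is itself coherent, because $x(B_i)=h(B_i)$.

Joining these pieces gives a walk of coherent edges from $C_0$ to $B_0$. Shorten it to a path. The sign of the path is $x(C_0)x(B_0)$, which is $1$, since both values equal $-h(B_0)$. Adding the sharp edge $B_0\to C_0$ gives a harmful cycle. □

*Definition 4.2*

A *chain* for a total guess $h$ is a possibly empty sequence of triples $(g_i,A_i,\tau_i)$, $1\le i\le m$, such that:

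(i) the atoms $A_i$ are distinct;

(ii) $g_i$ is a reason for $(A_i,\tau_i)$, and $g_i\cup\{(A_i,\tau_i)\}\subseteq h$;

(iii) $(A_i,\tau_i)\in g_{i+1}$ for $i<m$.

A conflict $(g,A,\tau)$ *continues* the chain if $m=0$ or $(A_m,\tau_m)\in g$.

The procedure acts on a current total guess $h$. To *resolve* a conflict $(g,A,\tau)$, it takes two steps.

(1) Set $h(A):=\tau$.

(2) While $h$ has a conflict whose reason contains $(A,\tau)$, resolve such a conflict.

The next two lemmas show that the pending calls always form a chain, and that a completed call leaves no new conflict.

*Lemma 4.2*

Assume that there is no harmful cycle. Let $\Gamma$ be a chain for $h$, and let $c=(g,A,\tau)$ be a conflict of $h$ continuing it. Let $h^*$ be obtained from $h$ by setting $h^*(A)=\tau$. Then:

(a) the sequence $\Gamma c$ is a chain for $h^*$;

(b) $c\notin\mathit{Conf}(h^*)$;

(c) every conflict of $h^*$ is a conflict of $h$ or continues $\Gamma c$.

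*Proof*

Write $\Gamma$ as in *Definition* 4.2, and put $g_{m+1}=g$. We have $W(h)(A_i)=h(A_i)$ for each $i$, whereas $W(h)(A)=-h(A)$. So $A$ differs from all the $A_i$.

Suppose that $(A,h(A))\in g_i$ for some $i\le m+1$. Then the atoms $A,A_i,\ldots,A_m$ and the guesses $g_i,\ldots,g_{m+1}$ satisfy the hypotheses of *Lemma* 4.1. (For $i=m+1$, these lists consist of $A$ and $g$ alone.) This yields a harmful cycle, a contradiction. Hence none of $g_1,\ldots,g_{m+1}$ is defined at $A$, and all of them are contained in $h^*$. This proves (a).

Since $g\subseteq h^*$, we have $W(h^*)(A)=\tau=h^*(A)$. So no conflict of $h^*$ has $A$ as its atom, which gives (b).

Finally, let $(g',A',\tau')$ be a conflict of $h^*$ with $(A,\tau)\notin g'$. Then $g'\subseteq h$ and $A'\ne A$, so it is a conflict of $h$. This proves (c). □

*Lemma 4.3*

Under the hypotheses of *Lemma* 4.2, the resolution of $c$ terminates with a total guess $h'$ such that $\Gamma$ is a chain for $h'$ and
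$$\mathit{Conf}(h')\subseteq\mathit{Conf}(h)\setminus\{c\}.$$

*Proof*

We use downward induction on the length of $\Gamma$. Chains have length at most $|S|$. By *Lemma* 4.2(a), no conflict continues a chain of length $|S|$, so there is nothing to prove for that length.

After step (1), the current guess is $h^*$, and $\Gamma c$ is a chain for it. Each round of step (2) resolves a conflict continuing $\Gamma c$. By the induction hypothesis, the round terminates, keeps $\Gamma c$ a chain, and replaces the set of conflicts by a proper subset. So step (2) terminates with a guess $h'$ for which $\Gamma c$, and hence $\Gamma$, is a chain.

We have $\mathit{Conf}(h')\subseteq\mathit{Conf}(h^*)$, and no conflict of $h'$ continues $\Gamma c$. Parts (b) and (c) of *Lemma* 4.2 give the required inclusion. □

*Theorem 4.1*

If $P$ has no harmful cycle, then it has a total guess without conflicts, and a uniform variant with a fixpoint.

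*Proof*

Start from any total guess. Every conflict continues the empty chain. By *Lemma* 4.3, resolving conflicts one after another leads to a total guess $h$ with $\mathit{Conf}(h)=\emptyset$. Put $x=W(h)$.

Form a uniform variant by negating $B\in S$ weakly if $h(B)=-1$, and strictly if $h(B)=1$. In the first case $x(B)\in\{-1,0\}$, so $\sim_w B$ has value $1$ under $x$. In the second case $x(B)\in\{0,1\}$, so $\sim_s B$ has value $-1$. Thus every sharp literal over $B$ in the variant has the value $-h(B)$ that was assigned to it. By (W1), $x$ is a fixpoint of the variant. □

This answers the question of Section 1.

*Theorem 4.2*

For a finite graph $G$ with positive, default and sharp edges, the following are equivalent.

(a) $G$ has no harmful cycle.

(b) Every program whose dependency graph is a subgraph of $G$ has a uniform variant with a fixpoint.

(c) Every program whose dependency graph is a subgraph of $G$ has a variant with a fixpoint.

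*Proof*

*Theorem* 4.1 shows that (a) implies (b), and (b) implies (c) trivially.

Suppose that $A_1\to\cdots\to A_n\to A_1$ is a harmful cycle, and read indices modulo $n$. Take the clauses $A_{i+1}\leftarrow L_i$, where $L_i$ is a literal over $A_i$ with the label of the corresponding edge. In a fixpoint $x$ of any variant, $x(A_{i+1})$ is the value of $L_i$. The head of a sharp edge therefore has a nonzero value. All three negations interchange $1$ and $-1$, so every value on the cycle is nonzero. Going once around the cycle gives $x(A_1)=-x(A_1)$, which is impossible. So (c) fails. □

*Corollary 4.1*

A program without harmful cycles has a variant with a fixpoint in which every exchanged occurrence is an edge inside a component that is not link-balanced. Each such component contains an odd cycle, and its internal sharp edges start from at least two atoms.

*Proof*

Treat the components $K$ in topological order. Apply *Theorem* 3.1 to $P_K^x$ if its graph is link-balanced, and *Theorem* 4.1 otherwise. Combine the results by *Lemma* 2.1. The second assertion was shown in the proof of *Corollary* 3.1. □

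*Theorem* 4.1 also has content for programs with a single negation. It gives a form of the classical existence theorem that holds for individual atoms, even inside components containing odd cycles.

*Corollary 4.2*

Let $P$ have default negation only, and let $X$ be a set of atoms none of which lies on an odd cycle. There is a map $h:X\to\{-1,1\}$ with the following property. If each literal $not\ B$ with $B\in X$ is replaced by $-h(B)$, then the well-founded model of the resulting program gives each $B\in X$ the value $h(B)$ or $0$.

*Proof*

Replace these literals by $\sim_w B$, and take a total guess without conflicts. At atoms of $X$ that are never negated, extend $h$ so that it agrees with $W(h)$ wherever $W(h)$ is nonzero. □

If $P$ has no constants and $X=B_P$, this is the existence of a stable model in the absence of odd cycles. The value $0$ cannot be excluded in general, as $\{p\leftarrow not\ p;\ q\leftarrow not\ p\}$ with $X=\{q\}$ shows.

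*Example 4.1*

For the program $Q$ of *Example* 3.2, start with the guess that all four atoms are false. Its conflicts are $(\{(p,-1)\},a,1)$ and $(\{(q,-1)\},b,1)$. Resolving them gives the fixpoint $(\{a,b\},\{p,q\})$ of $Q$.

The guess that $p,q$ are true and $a,b$ are false also has no conflict. It leaves $p$ and $q$ undefined. Its interpretation $(\emptyset,\{a,b\})$ is a fixpoint once $\sim_w p$ is exchanged for $\sim_s p$.

## 5 Recognition and Predicate Graphs

We use the theorem of Fortune, Hopcroft and Wyllie (1980). Given a directed graph and four distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. The reduction below is of the kind used for the even path problem (LaPaugh and Papadimitriou 1984).

*Theorem 5.1*

It is coNP-complete to decide whether a graph satisfies the conditions of *Theorem* 4.2. This remains so for graphs with exactly one sharp edge and two default edges. For those graphs, the conditions hold if and only if every program on a subgraph has a fixpoint without any exchange. This equivalence also holds if the sharp edge is required to be weak, or required to be strict.

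*Proof*

A harmful cycle is a certificate of failure, so the problem is in coNP.

Given an instance of the disjoint paths problem, label all its edges positive. Add a new vertex $z$, a sharp edge $t_2\to z$, and default edges $z\to s_1$ and $t_1\to s_2$. A cycle containing the sharp edge also contains $z\to s_1$. It is therefore odd exactly when it contains $t_1\to s_2$. Such a cycle exists if and only if the two disjoint paths exist.

Now let a graph have a single sharp edge. If it has no harmful cycle, *Corollary* 3.1 gives a fixpoint for every program on a subgraph. If it has one, the program in the proof of *Theorem* 4.2 has no fixpoint for either choice of the negation. □

The dependence on simple cycles disappears when one vertex may stand for many atoms, as a predicate symbol does. Say that a program *lies above* $G$ if its atoms can be mapped to vertices of $G$ so that every edge goes to an edge with the same label.

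*Theorem 5.2*

For a finite labelled graph $G$, the following are equivalent.

(a) No component of $G$ contains both an odd cycle and a sharp edge.

(b) Every finite ground program above $G$ has a fixpoint.

(c) Every finite ground program above $G$ has a variant with a fixpoint.

*Proof*

Assume (a), and let $P$ lie above $G$. Each component $K$ of $P$ maps into a component of $G$. If $K$ contains an odd cycle, then its image contains an odd closed walk, and hence an odd cycle. By (a), $K$ then contains no sharp edge. So *Corollary* 3.1 applies and gives (b), which implies (c).

If (a) fails, take a closed walk through the sharp edge and a vertex of the odd cycle. By inserting that cycle if necessary, make the walk odd. Give each position of the walk its own atom. The program in the proof of *Theorem* 4.2 for the resulting harmful cycle lies above $G$, and none of its variants has a fixpoint. □

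## 6 Concluding Remarks

For finite ground programs, harmful cycles are the only obstruction in the dependency graph to choosing weak and strict negations so that a fixpoint exists. Two questions remain.

(i) We do not know whether every program without harmful cycles has a fixpoint with its negations left as they are. We have proved this when the subgraph induced by every component is link-balanced, and by *Corollary* 4.1 any counterexample has a component that is not. The proof of Section 4 does not settle the matter. A prescribed negation can force a guess to change when an atom merely becomes undefined, and such a change has no reason in the sense of *Definition* 4.1.

(ii) The recursion of the procedure has depth at most $|S|$, but we have no polynomial bound on its running time. *Theorem* 5.1 does not exclude a polynomial algorithm that, given a program, returns either a variant with a fixpoint or a harmful cycle.

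## References

Costantini, S. 2006. On the existence of stable models of non-stratified logic programs. *Theory and Practice of Logic Programming* 6, 169–212.

Dung, P. M. 1992. On the relations between stable and well-founded semantics of logic programs. *Theoretical Computer Science* 105, 7–25.

Fages, F. 1994. Consistency of Clark's completion and existence of stable models. *Methods of Logic in Computer Science* 1, 51–60.

Fortune, S., Hopcroft, J. and Wyllie, J. 1980. The directed subgraph homeomorphism problem. *Theoretical Computer Science* 10, 111–121.

Kunen, K. 1989. Signed data dependencies in logic programs. *Journal of Logic Programming* 7, 231–245.

LaPaugh, A. S. and Papadimitriou, C. H. 1984. The even-path problem for graphs and digraphs. *Networks* 14, 507–513.

Lifschitz, V. and Turner, H. 1994. Splitting a logic program. In *Proceedings of the 11th International Conference on Logic Programming*, 23–37.

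Moser, R. A. 2009. A constructive proof of the Lovász local lemma. In *Proceedings of the 41st ACM Symposium on Theory of Computing*, 343–350.

Papadimitriou, C. H. and Yannakakis, M. 1997. Tie-breaking semantics and structural totality. *Journal of Computer and System Sciences* 54, 48–60.

Przymusinski, T. C. 1990. The well-founded semantics coincides with the three-valued stable semantics. *Fundamenta Informaticae* 13, 445–463.

Richardson, M. 1953. Solutions of irreflexive relations. *Annals of Mathematics* 58, 573–590.

Ruiz, C. and Minker, J. 1997. Combining closed world assumptions with stable negation. *Fundamenta Informaticae* 32, 163–181.

Trinh, V.-G., Benhamou, B., Soliman, S. and Fages, F. 2025. On the Boolean network theory of Datalog$^\neg$. arXiv:2504.15417.

Van Gelder, A. 1993. The alternating fixpoint of logic programs with negation. *Journal of Computer and System Sciences* 47, 185–221.

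Van Gelder, A., Ross, K. A. and Schlipf, J. S. 1991. The well-founded semantics for general logic programs. *Journal of the ACM* 38, 620–650.

Yamasaki, S. 2006. Logic programming with default, weak and strict negations. *Theory and Practice of Logic Programming* 6, 737–749. arXiv:cs/0511041.
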